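\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{\overline{tr}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Msa}{\mathbb{M}_d^{\mathrm{sa}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Tails of convex Lipschitz matrix functions]{Convex Lipschitz Matrix Functions of Bounded Independent Variables: Tail Exponents and the $n^{1/6}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

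\begin{abstract}
Talagrand's inequality gives a Gaussian tail for a convex Lipschitz function of bounded independent variables, whatever their law and their number. We determine how the tail of a matrix-valued function depends on both. Let $f$ be a $C^1$ function from $[-1,1]^n$ to the $d\times d$ Hermitian matrices which is convex in the semidefinite order and satisfies $\sum_i(\partial_if)^2\preceq I$ on the whole cube. Its tail is the expected fraction of eigenvalues of $f(X)-\E f(X)$ of modulus at least $r$. (i) Let the inputs be i.i.d.\ with a law $\mu$ whose support contains $\pm1$, and let $p>4$. The tail is $O(r^{-p})$, uniformly in $n$, $d$ and $f$, if and only if the $M$-bin histogram of $\mu$ has Poincar\'e constant $O(M^{8/(p-4)})$. For the density proportional to $|x|^\gamma$ with $\gamma>1$, the worst tail has order $r^{-4(\gamma+1)/(\gamma-1)}$. (ii) For fixed $n$, the worst tail over all $d$, $f$ and independent inputs is $\exp(-\Theta(r^3n^{-1/2}\log(\sqrt n/r)))$ when $n^{1/6}\le r\le c\sqrt n$. We also find the largest expected deviation in operator norm, up to universal constants, for all $n$ and $d$. It has order $n^{1/6}$ when $d\ge n^{2/3}$ is polynomial in $n$.
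\end{abstract}

\maketitle

\section{Introduction}

A Lipschitz function of independent bounded random variables need not concentrate at a rate independent of their number. Gozlan, Roberto and Samson showed that such concentration forces the input law to satisfy a \emph{Poincar\'e inequality} \cite{GRS15}. Convexity removes this requirement. By Talagrand's \emph{convex concentration inequality} \cite{Tal95,Led97}, a convex $1$-Lipschitz function of independent variables in $[-1,1]$ satisfies
\begin{equation}\label{eq:Tal}
\PP\{|f(X)-\E f(X)|\ge r\}\le Ce^{-cr^2}.
\end{equation}
Neither the law of the variables nor their number appears on the right.

For a function with values in the $d\times d$ Hermitian matrices, the Lipschitz condition becomes
\begin{equation}\label{eq:Lip}
\Gamma(f)\triangleq\sum_{i=1}^n(\partial_if)^2\preceq I .
\end{equation}
Without convexity, the theory resembles the scalar one. Under \eqref{eq:Lip}, Gaussian inputs give a Gaussian tail for the operator norm \cite{HT21b}, and inputs with a Poincar\'e inequality give an exponential tail \cite{ABY20,GKS20,HT21a}. In both cases the only extra cost is a prefactor of order $d$.

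Cheng and Hsieh \cite{CH19} brought convexity into this setting. For functions that are separately convex in the semidefinite order, they bounded the trace of the variance in terms of the partial derivatives. Their bound, like \eqref{eq:Tal}, holds for every bounded input law and any number of variables. This suggests the following question. \emph{Beyond the variance, what does a convex matrix-valued function detect about the law and the number of its inputs?} We show that it detects both, and we find the sharp dependence on each.

\subsection{Our Results}
Call a $C^1$ matrix-valued function on $[-1,1]^n$ \emph{admissible} if it is convex in the semidefinite order and satisfies \eqref{eq:Lip} on the whole cube. For $X$ with independent coordinates in $[-1,1]$, put
\[
\tau_f(r)\triangleq\E\tr\mathbf 1\{|f(X)-\E f(X)|\ge r\},
\]
where $\tr$ is the normalised trace. Then $\tau_f(r)\le\PP\{\|f(X)-\E f(X)\|\ge r\}\le d\,\tau_f(r)$.

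\begin{enumerate}
\item \emph{Dependence on the law.} Let $\mu$ be a law on $[-1,1]$ with $\pm1\in\supp\mu$. Let $T_\mu(r)$ be the supremum of $\tau_f(r)$ over all $n$, $d$ and admissible $f$, with $X\sim\mu^{\otimes n}$. Let $R_\mu(M)$ be the Poincar\'e constant of the histogram of $\mu$ with $M$ equal bins.
\begin{itemize}
\item For every $p>4$, Theorem~\ref{theo:law} gives the equivalence
\[
T_\mu(r)=O(r^{-p})\quad\Longleftrightarrow\quad R_\mu(M)=O\big(M^{8/(p-4)}\big).
\]
At the endpoint, $O(r^{-4})$ always holds, and $o(r^{-4})$ holds exactly when $\supp\mu=[-1,1]$.
\item Every exponent $p>4$ occurs (Corollary~\ref{coro:power}). For instance, the density $\frac32x^2$ has $T_\mu(r)\asymp r^{-12}$. On the other hand, some purely atomic laws have tails that decay faster than every power.
\end{itemize}

\item \emph{Dependence on the number of variables.} Now fix $n$ and allow arbitrary independent inputs in $[-1,1]$.
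\begin{itemize}
\item Theorem~\ref{theo:tail} shows that every admissible $f$ satisfies
\[
\tau_f(r)\le2\exp\Big(-c\,\frac{r^3}{\sqrt n}\log\frac{8\sqrt n}{r}\Big),\qquad 0<r\le2\sqrt n .
\]
For $n^{1/6}\le r\le c\sqrt n$ and unrestricted $d$, the exponent is optimal up to a constant factor. Power tails therefore stop at the scale $n^{1/6}$.
\item For $2\le d\le e^n$, Theorem~\ref{theo:norm} shows that the supremum of $\E\|f(X)-\E f(X)\|$ over these $X$ and admissible $f$ is, up to universal constants,
\[
\min\Big\{d^{1/4},\ n^{1/6}\Big(\frac{\log d}{\log(en/\log d)}\Big)^{1/3}\Big\}.
\]
\end{itemize}
\end{enumerate}

\subsection{Prior work}
\begin{enumerate}
\item The closest work is the convex Poincar\'e inequality of \cite[Theorem 2]{CH19}, which concerns the variance only. The matrix Efron--Stein inequalities of Paulin, Mackey and Tropp \cite{PMT16} apply to every product measure, but they assume bounds on squared finite differences. Convexity does not turn \eqref{eq:Lip} into such bounds, since squaring does not preserve the semidefinite order. To use \eqref{eq:Lip} in \cite{ABY20,GKS20,HT21a,HT21b}, one needs at least a Poincar\'e inequality for the input law with respect to the Euclidean gradient. We assume none.

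\item Several of our tools are borrowed. The symmetrisation with an odd test function in Section~\ref{sec:upper} is from Huang and Tropp \cite{HT21a}. Proposition~\ref{prop:transport} follows the logarithmic-mean route from entropy decay to concentration \cite{CM17,RD19}, carried out for matrix-valued observables by Ercan \cite[Section 11]{Erc26}. Our addition is a logarithmic gain from one-sided gradient bounds. Testing dimension-free concentration through the central limit theorem is the method of \cite{GRS15}. The quadratic form in Lemma~\ref{lemm:sandwich} is the one behind Pisier's operator Hilbert space \cite{Pis96}, where fourth roots of the dimension also appear.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:law} treats the dependence on the law and Section~\ref{sec:n} the dependence on $n$. Section~\ref{sec:concl} lists what remains open, and Appendix~\ref{app} proves three lemmas.

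\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\Msa$ for the $d\times d$ Hermitian matrices, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the operator norm. We put $\tr=\frac1d\operatorname{Tr}$ and $\|Z\|_2^2=\tr Z^*Z$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive universal constants that may change from line to line. The constants in $\asymp$ are universal unless stated otherwise.

If $A=\sum_aaP_a$ and $B=\sum_bbQ_b$ are spectral decompositions, then for every matrix $Z$ and real function $\varphi$,
\begin{equation}\label{eq:spec}
\|Z\|_2^2=\sum_{a,b}\|P_aZQ_b\|_2^2,\qquad P_a\big(\varphi(A)-\varphi(B)\big)Q_b=\big(\varphi(a)-\varphi(b)\big)P_aQ_b .
\end{equation}
Our examples act on a space with orthonormal basis $e_0,\dots,e_m$, and use $E_j\triangleq e_0e_j^*+e_je_0^*$ for $j\ge1$. For $v\in\R^m$, the norm and the largest eigenvalue of $\sum_jv_jE_j$ both equal $|v|$. For $a,b\ge0$,
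\begin{equation}\label{eq:2by2}
\pm sE_j\preceq a\,e_0e_0^*+b\,e_je_j^*\quad\text{whenever } s^2\le ab .
\end{equation}

\subsection{Convex Matrix-Valued Functions}
A function $f:[-1,1]^n\to\Msa$ is \emph{convex} if $x\mapsto z^*f(x)z$ is convex for every $z\in\mathbb C^d$. It is \emph{separately convex} if this holds in each variable. For $n=1$, the derivative of a convex $C^1$ function is nondecreasing in the order $\preceq$. An admissible function satisfies
\begin{equation}\label{eq:tangent}
f(y)\succeq f(x)+\sum_i(y_i-x_i)\partial_if(x),\qquad\Big\|\sum_iu_i\partial_if(x)\Big\|\le|u| .
\end{equation}
In particular $\|f(X)-\E f(X)\|\le2\sqrt n$. We often use $(A+B)^2\preceq2A^2+2B^2$ and $(\E A)^2\preceq\E A^2$.

\subsection{Variance, Entropy and Exponential Moments}
Let $Z$ be a bounded Hermitian function of independent variables, and let $\Var Z\triangleq\E(Z-\E Z)^2$. Write $\E_i$ for expectation over the $i$-th variable. If each $Z_i$ is Hermitian and does not depend on the $i$-th variable, the Efron--Stein inequality \cite[Section 3.1]{CH19} gives
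\begin{equation}\label{eq:ES}
\tr\Var Z\le\sum_i\E\|Z-Z_i\|_2^2 .
\end{equation}
For $Z\succeq0$, the matrix entropy is $\Ent(Z)\triangleq\tr[\E Z\log Z-(\E Z)\log\E Z]$. Define $\Ent_i$ in the same way with $\E_i$. Chen and Tropp \cite{CT14} proved that
\begin{equation}\label{eq:CT}
\Ent(Z)\le\sum_i\E\Ent_i(Z).
\end{equation}
Finally, let $\zeta_i$ be independent centred variables, each confined to an interval of length $2$. Let $B_i$ be fixed Hermitian matrices with $\sum_iB_i^2\preceq I$. Hoeffding's lemma and the subadditivity of matrix cumulant generating functions \cite[Lemma 3.4]{Tro12} give
\begin{equation}\label{eq:Hoeff}
\E\tr\exp\Big(\theta\sum_i\zeta_iB_i\Big)\le e^{\theta^2/2},\qquad\theta\in\R .
\end{equation}

\section{The Tail Exponent of an Input Law}\label{sec:law}

For an integer $M\ge1$, cut $[-1,1]$ into bins $J_1,\dots,J_M$ of length $w=2/M$. Each bin contains its left endpoint, and $J_M$ also contains $1$. The \emph{histogram} $\mu_M$ of a law $\mu$ spreads the mass $\mu(J_k)$ uniformly over $J_k$. Let $R_\mu(M)\in(0,\infty]$ be the least $R$ such that
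\[
\Var_{\mu_M}\varphi\le R\int\varphi'^2\,d\mu_M\qquad\text{for all Lipschitz }\varphi:[-1,1]\to\R .
\]
If $p_M$ is the density of $\mu_M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:resist}
R_\mu(M)\le\int_{-1}^1\frac{dx}{p_M(x)} .
\end{equation}
When $\pm1\in\supp\mu$, the first and last bins have positive mass. In that case $R_\mu(M)$ is finite exactly when every bin has positive mass.

\subsection{A Poincar\'e Inequality at Finite Resolution}
The first estimate says that a convex function obeys the Poincar\'e inequality of the histogram, up to an error of order $M^{-2}$.

\begin{prop}[One Variable]\label{prop:one}
Let $X\sim\mu$, and suppose that all $M$ bins have positive mass. Let $f:[-1,1]\to\Msa$ be convex and $C^1$, and put $Q=\E f'(X)^2$. For every $0\preceq W\preceq I$ and $\lambda>0$,
\[
\tr W\Var f(X)\le4\big(R_\mu(M)+4\big)\tr WQ+\frac{32}{M^2}\big(\lambda^{-1}\tr WQ+\lambda\tr Q\big).
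\]
\end{prop}

\begin{proof}
For $x\in J_k$, let $G(x)=\E[f'(X)\mid X\in J_k]$. Then $G$ is nondecreasing and $\E G(X)^2\preceq Q$. Write $f=f_1+f_2$ with $f_1(x)=\int_{-1}^xG$.

Let $\widetilde X$ be uniform on the bin containing $X$. Then $\widetilde X\sim\mu_M$ and $f_1(X)-f_1(\widetilde X)=(X-\widetilde X)G(X)$. The Poincar\'e inequality, applied to the real and imaginary parts of the entries of $W^{1/2}f_1$, gives $\tr W\Var f_1(\widetilde X)\le R_\mu(M)\tr WQ$. Hence
\[
\tr W\Var f_1(X)\le2\big(R_\mu(M)+4\big)\tr WQ .
\]

For $f_2$, note that $G(s-w)\preceq f'(s)\preceq G(s+w)$ almost everywhere, each inequality holding where its terms are defined. Let $y<x$ and $v=\min\{w,x-y\}$. Then
\[
\int_y^xf'\preceq\int_{y+v}^xG+vf'(x)\preceq\int_y^xG+v\big(f'(x)-G(y)\big).
\]
The same argument applies from below. So $H=f_2(x)-f_2(y)$ satisfies
\[
H\preceq v\big(f'(x)-G(y)\big),\qquad-H\preceq v\big(G(x)-f'(y)\big).
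\]
Lemma~\ref{lemm:sandwich} now yields
\[
\tr WH^2\le2w^2\tr\Big[\big(f'(x)^2+f'(y)^2+G(x)^2+G(y)^2\big)\big(\lambda^{-1}W+\lambda I\big)\Big].
\]
Averaging over independent $x,y\sim\mu$ gives $\tr W\Var f_2(X)\le16M^{-2}\tr Q(\lambda^{-1}W+\lambda I)$. The claim follows from $\Var f\preceq2\Var f_1+2\Var f_2$.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

\begin{prop}[Power Tails]\label{prop:upper}
Let $f:[-1,1]^n\to\Msa$ be $C^1$ and separately convex, with $\Gamma(f)\preceq I$. Let $X$ have independent coordinates in $[-1,1]$.
\begin{enumerate}
\item[(a)] For all $r>0$, $\tau_f(r)\le Cr^{-4}$.
\end{enumerate}
Suppose in addition that $X\sim\mu^{\otimes n}$ and $\supp\mu=[-1,1]$.
\begin{enumerate}
\item[(b)] As $r\to\infty$, $r^4\tau_f(r)\to0$ uniformly in $n$, $d$ and $f$.
\item[(c)] If $p>4$ and $1+R_\mu(M)\le KM^{8/(p-4)}$ for all $M$, then $\tau_f(r)\le C_{p,K}\,r^{-p}$ for all $r>0$.
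\end{enumerate}
\end{prop}

\begin{proof}
Let $X'$ be an independent copy of $X$, and put $Y=f(X)-f(X')$. This is a function of $2n$ independent variables, and it is convex or concave in each. It satisfies $\Gamma(Y)\preceq2I$ and $\|\partial_iY\|\le1$. Thus $H_i=Y-\E_iY$ has norm at most $2$.

Let $\varphi_r$ be the odd continuous function that equals $0$ on $[0,r]$, equals $1$ on $[2r,\infty)$, and is linear in between. Put
\[
U=\varphi_r(Y),\qquad U_i=\varphi_r(\E_iY),\qquad\cE(r)=\sum_{i=1}^{2n}\E\|U-U_i\|_2^2 .
\]
The law of $Y$ is symmetric, so $\E U=0$. By \eqref{eq:ES},
\begin{equation}\label{eq:tailE}
\E\tr\mathbf 1\{|Y|\ge2r\}\le\E\tr U^2\le\cE(r).
\end{equation}
Jensen's inequality for the convex map $A\mapsto\tr(|A|-r)_+$ then gives
\[
r\,\tau_f(2r)\le\E\tr(|Y|-r)_+\le\int_r^\infty\cE(s/2)\,ds .
\]
It is therefore enough to prove (a)--(c) with $\cE$ in place of $\tau_f$.

The histogram with one bin is uniform, so $R_\mu(1)\le1$ for every law. By \eqref{eq:spec} and Proposition~\ref{prop:one} with $M=\lambda=1$ and $W=I$,
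\begin{equation}\label{eq:base}
\cE(r)\le r^{-2}\sum_i\E\|H_i\|_2^2\le Cr^{-2}.
\end{equation}

Next we compare $\cE(2r)$ with $\cE(r)$. For real $a,b$,
\[
4r^2\big(\varphi_{2r}(a)-\varphi_{2r}(b)\big)^2\le(a-b)^2\big(\varphi_r(a)^2+\varphi_r(b)^2\big),
\]
because the left side vanishes unless $|a|$ or $|b|$ exceeds $2r$. Use \eqref{eq:spec} and then $\|UH_i\|_2^2\le2\|U_iH_i\|_2^2+8\|U-U_i\|_2^2$ to obtain
\begin{equation}\label{eq:step}
4r^2\cE(2r)\le\sum_i\E\big(\|UH_i\|_2^2+\|H_iU_i\|_2^2\big)\le3\sum_i\E\tr U_i^2H_i^2+8\cE(r).
\end{equation}
Suppose that each input law charges all $M$ bins and that its histogram has Poincar\'e constant at most $R$. Since $U_i$ does not depend on the $i$-th variable, Proposition~\ref{prop:one} applies conditionally with $W=U_i^2$. The resulting terms satisfy $\sum_i\E\tr(\partial_iY)^2\le2$ and, by \eqref{eq:tailE},
\[
\sum_i\E\tr U_i^2(\partial_iY)^2\le2\,\E\tr U^2\Gamma(Y)+2\cE(r)\le6\cE(r).
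\]
Optimising over $\lambda$ turns \eqref{eq:step} into
\[
\cE(2r)\le\frac{C_1}{r^2}\Big((1+R)\,\cE(r)+M^{-2}\sqrt{\cE(r)}\Big)
\]
with $C_1$ universal. By the arithmetic--geometric mean inequality, for every $\eta>0$,
\begin{equation}\label{eq:rec}
\cE(2r)\le\eta\,\cE(r)+\frac{C_1^2}{\eta\,(rM)^4}\qquad\text{whenever } r^2\ge\frac{2C_1(1+R)}{\eta}.
\end{equation}

Put $u(r)=r^p\cE(r)$ and $\eta=2^{-p-1}$, where $p=4$ in (a) and (b). For (a), take $M=1$. Then $u(2r)\le u(r)/2+C$ beyond a universal threshold, and \eqref{eq:base} shows that $u\le C$.

For (b), fix $M$. Beyond a threshold that depends only on $R_\mu(M)$, we have $u(2r)\le u(r)/2+CM^{-4}$. Since $u\le C$, iteration gives $u(r)\le3CM^{-4}$ for all large $r$, uniformly in $f$. Now let $M\to\infty$.

For (c), take $M=\lfloor(\eta r^2/(2C_1K))^{(p-4)/8}\rfloor$. For $r\ge r_0(p,K)$ this is at least $1$, the condition in \eqref{eq:rec} holds, and $(rM)^{-4}\le C_{p,K}r^{-p}$. So $u(2r)\le u(r)/2+C_{p,K}$ for $r\ge r_0$. Together with \eqref{eq:base}, this bounds $u$.
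\end{proof}

\subsection{Lower Bounds}
The error term $(rM)^{-4}$ in \eqref{eq:rec} is attained. We place a poorly concentrated scalar Lipschitz function in the off-diagonal entries, and use the diagonal to make the matrix convex.

\begin{prop}[Lower Bound at Resolution $M$]\label{prop:lower}
If $r\ge4$ and $R_\mu(M)>r^2$, then $T_\mu(cr)\ge c\,(rM)^{-4}$.
\end{prop}

\begin{proof}
Take $N$, $F_1$, $F_2$ and $F=F_1-F_2$ from Lemma~\ref{lemm:dc}. Put
\[
m=\lceil(rM)^4\rceil,\qquad\beta=\frac r{\sqrt m},\qquad B_j=\frac{e_0e_0^*}{M\sqrt m}+\frac{e_je_j^*}{M}.
\]
Since $r^2M^2\le\sqrt m$, \eqref{eq:2by2} gives $B_j\pm\beta E_j\succeq0$. For $x^1,\dots,x^m\in[-1,1]^N$, define the convex function
\[
f=\sum_{j=1}^m\Big[F_1(x^j)(B_j+\beta E_j)+F_2(x^j)(B_j-\beta E_j)\Big]=\sum_{j=1}^m\Big[(F_1+F_2)(x^j)B_j+\beta F(x^j)E_j\Big].
\]
We have $\sum_jB_j^2=M^{-2}I$. The Lipschitz bounds of Lemma~\ref{lemm:dc} therefore give
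\[
\Gamma(f)\preceq CM^2\sum_jB_j^2+Cm\beta^2r^{-2}I\preceq CI .
\]
So a universal multiple of $f$ is admissible.

The $B_j$ are diagonal, so
\[
\|f-\E f\|^2\ge|(f-\E f)e_0|^2\ge\frac{r^2}m\sum_j\big(F(X^j)-\E F\big)^2 .
\]
Each summand is at least $1/64$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least half of the summands. On that event one of the $m+1$ eigenvalues has modulus at least $r/\sqrt{128}$. Hence $\tau_f(r/\sqrt{128})\ge1/(2m+2)$.
\end{proof}

\subsection{The Criterion}

\begin{theo}[Tail Exponent of a Law]\label{theo:law}
Let $\mu$ be a law on $[-1,1]$ with $\pm1\in\supp\mu$. For every $p>4$, the following are equivalent:
\begin{enumerate}
\item[(i)] $T_\mu(r)=O(r^{-p})$ as $r\to\infty$;
\item[(ii)] $R_\mu(M)=O(M^{8/(p-4)})$ as $M\to\infty$.
\end{enumerate}
Moreover, $T_\mu(r)=o(r^{-4})$ if $\supp\mu=[-1,1]$. Otherwise $T_\mu(r)\asymp r^{-4}$ for large $r$, with constants depending on $\mu$. All these statements remain true if separately convex functions are allowed in the definition of $T_\mu$.
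\end{theo}

\begin{proof}
Under (ii), all bins have positive mass for large $M$. So $\supp\mu=[-1,1]$, and $R_\mu(M)$ is finite for every $M$. Proposition~\ref{prop:upper}(c) gives (i).

Under (i), Proposition~\ref{prop:lower} shows that $r^{p-4}\le KM^4$ whenever $16\le r^2<R_\mu(M)$, where $K$ does not depend on $r$ or $M$. Hence $R_\mu(M)\le\max\{16,(KM^4)^{2/(p-4)}\}$, which is (ii).

If $\supp\mu=[-1,1]$, Proposition~\ref{prop:upper}(b) gives $T_\mu(r)=o(r^{-4})$. Otherwise $R_\mu(M)=\infty$ for some $M$. Proposition~\ref{prop:lower} then applies with this $M$ to every $r\ge4$, and it matches Proposition~\ref{prop:upper}(a). The last assertion holds because the upper bounds use only separate convexity.
\end{proof}

\begin{coro}[Densities with a Zero]\label{coro:power}
Let $\mu$ have density proportional to $|x|^\gamma$ on $[-1,1]$. If $\gamma>1$, then for large $r$, with constants depending on $\gamma$,
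\[
T_\mu(r)\asymp r^{-4(\gamma+1)/(\gamma-1)} .
\]
If $0\le\gamma\le1$, then $T_\mu$ decays faster than every power.
\end{coro}

\begin{proof}
All constants here depend on $\gamma$. We have $p_M(x)\asymp(|x|+1/M)^\gamma$. By \eqref{eq:resist}, $R_\mu(M)$ is $O(\log M)$ for $\gamma\le1$ and $O(M^{\gamma-1})$ for $\gamma>1$. Theorem~\ref{theo:law} gives the upper bounds.

For $\gamma>1$, the function $Mx$ clipped to $[-1,1]$ has variance of order $1$ and energy of order $M^{1-\gamma}$ under $\mu_M$. So $R_\mu(M)\asymp M^{\gamma-1}$. Apply Proposition~\ref{prop:lower} with $M\asymp r^{2/(\gamma-1)}$.
\end{proof}

\begin{remark}
Fast decay does not require a density. Mix the uniform laws on $2^{-k}\mathbb Z\cap[-1,1]$, $k\ge1$, with weights proportional to $k^{-2}$. The terms with $2^k\ge M$ give $p_M\ge c/\log(2M)$, so $R_\mu(M)=O(\log M)$. For this purely atomic law, $T_\mu$ decays faster than every power. \hfill$\diamondsuit$
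\end{remark}

\section{Dependence on the Number of Variables}\label{sec:n}

The examples of Section~\ref{sec:law} use as many variables as they need. We now fix $n$. The smoothing argument below uses joint convexity, and it uses \eqref{eq:Lip} at points outside the support of the inputs.

Throughout this section $\eps$ is uniform on $\{-1,1\}^n$. We write $\eps^j$ for $\eps$ with its $j$-th sign reversed, and $D_jh(\eps)\triangleq\frac12(h(\eps)-h(\eps^j))$. We fix $0<t\le\frac12$ and put $L=\log(1/t)$.

\subsection{An Entropy Inequality on the Hypercube}
A bound $\sum_j(D_jh)^2\preceq t^{-1}I$ gives Gaussian concentration with variance of order $1/t$. An additional one-sided bound improves this to $1/(tL)$.

\begin{prop}[Logarithmic Gain]\label{prop:transport}
Let $h,A_1,\dots,A_n:\{-1,1\}^n\to\Msa$ satisfy, at every point,
\[
\sum_j(D_jh)^2\preceq t^{-1}I,\qquad D_jh\preceq A_j,\qquad\sum_jA_j^2\preceq I .
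\]
Then every positive semidefinite function $\rho$ on $\{-1,1\}^n$ satisfies
\[
\big|\E\tr\rho(h-\E h)\big|\le8\sqrt{\frac{\Ent(\rho)\,\E\tr\rho}{tL}} .
\]
\end{prop}

\begin{proof}
By continuity we may assume $\rho\succ0$. Put $\alpha=\E\tr\rho$, and take $\rho_s$ and $\cI(s)$ from Lemma~\ref{lemm:decay}. Differentiating along the semigroup gives
\[
\E\tr\rho(h-\E h)=\int_0^\infty\sum_j\E\tr(D_jh)(D_j\rho_s)\,ds .
\]
Fix $s$, $j$ and $\eps$. Write $H=D_jh(\eps)$, $U=\rho_s(\eps)=\sum aP_a$ and $V=\rho_s(\eps^j)=\sum bQ_b$. Let $\Lambda(a,b)=(a-b)/(\log a-\log b)$, with $\Lambda(a,a)=a$, and put
\[
w_j=\sum_{a,b}\Lambda(a,b)\|P_aHQ_b\|_2^2,\qquad w(s)=\sum_j\E w_j .
\]
By \eqref{eq:spec} and Cauchy--Schwarz, $|\tr H(U-V)|^2\le w_j\tr(U-V)(\log U-\log V)$. Apply Cauchy--Schwarz in $j$, $\eps$ and $s$, and then Lemma~\ref{lemm:decay}:
\begin{equation}\label{eq:CS}
\big|\E\tr\rho(h-\E h)\big|^2\le\Big(\int_0^\infty\sqrt{w(s)\cI(s)}\,ds\Big)^2\le2\Ent(\rho)\int_0^\infty e^{-s/2}w(s)\,ds .
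\end{equation}

We bound $w(s)$ in two ways. First, $\Lambda(a,b)\le(a+b)/2$, and $H^2$ takes the same value at $\eps$ and $\eps^j$. Hence $w(s)\le\alpha/t$.

Second, we have
\[
\Lambda(a,b)\le\frac{a+b+t^{-1/2}\sqrt{ab}}{L}.
\]
This is clear when $|\log(a/b)|\ge L$. Otherwise $\Lambda(a,b)/\sqrt{ab}\le\sinh(L/2)/(L/2)\le t^{-1/2}/L$. Consequently
\[
Lw_j\le\tr H^2(U+V)+t^{-1/2}\tr HU^{1/2}HV^{1/2}.
\]
The semigroup has kernel $\prod_i\frac12(1+e^{-s}\eps_i\eps_i')$. So $V\preceq\kappa U$ and $U\preceq\kappa V$, where $\kappa=1+2/s$. Since the square root is operator monotone, $W=U^{1/2}+V^{1/2}$ is dominated by both $2\sqrt\kappa\,U^{1/2}$ and $2\sqrt\kappa\,V^{1/2}$. Also $H\preceq A_j(\eps)$ and $-H\preceq A_j(\eps^j)$. Lemma~\ref{lemm:sandwich} gives
\[
\tr HU^{1/2}HV^{1/2}\le\tfrac12\tr HWHW\le2\kappa\big(\tr A_j(\eps)^2U+\tr A_j(\eps^j)^2V\big).
\]
Summing and averaging, we find $Lw(s)\le2\alpha/t+4\kappa\alpha/\sqrt t$. For $s\ge\sqrt t$ this is at most $14\alpha/t$.

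Use the first bound for $s<\sqrt t$ and the second for $s\ge\sqrt t$. Since $L\sqrt t\le1$, the last integral in \eqref{eq:CS} is at most $29\alpha/(tL)$. This proves the claim.
\end{proof}

\subsection{Smoothing a Small Fraction of the Coordinates}

\begin{prop}[Deviation on a Random Subspace]\label{prop:proj}
Let $f$ be admissible and let $X$ have independent coordinates in $[-1,1]$. Let $P(X)$ be an orthogonal projection depending measurably on $X$, and put $\alpha=\E\tr P(X)$. For every $0<t\le\frac12$,
\begin{equation}\label{eq:proj}
\big|\E\tr P(X)\big(f(X)-\E f(X)\big)\big|\le2\omega(\alpha),\qquad\omega(\alpha)\triangleq\alpha\bigg(2t\sqrt n+9\sqrt{\frac{\log(1/\alpha)}{t\log(1/t)}}\bigg),
\end{equation}
where $\omega(0)=0$.
\end{prop}

\begin{proof}
We first take $X=\eps$ and prove the bound $\omega(\alpha)$. We may assume $\alpha>0$. Let $S$ contain each index independently with probability $t$. Obtain $Z$ from $\eps$ by replacing the coordinates in $S$ with independent uniform variables on $[-1,1]$. Put $h(\eps)=\E[f(Z)\mid\eps]$.

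\emph{Step 1: $h$ is concentrated.} Let $Z^{j\to x}$ denote $Z$ with its $j$-th coordinate set to $x$. Conditionally on $\eps$,
\[
D_jh(\eps)=\frac{1-t}2\,\E\big[f(Z^{j\to\eps_j})-f(Z^{j\to-\eps_j})\big]=(1-t)\,\eps_j\,\E[\partial_jf(Z)\mid j\in S].
\]
The last expression gives $(D_jh)^2\preceq t^{-1}\E[(\partial_jf(Z))^2\mid\eps]$, so $\sum_j(D_jh)^2\preceq t^{-1}I$. The middle expression and \eqref{eq:tangent} give
\[
D_jh\preceq A_j\triangleq\eps_j\,\E[\mathbf 1_{j\notin S}\,\partial_jf(Z)\mid\eps],\qquad\sum_jA_j^2\preceq\E[\Gamma(f)(Z)\mid\eps]\preceq I .
\]
By concavity of $-x\log x$, we have $\Ent(P)=-\tr(\E P)\log\E P\le\alpha\log(1/\alpha)$. Proposition~\ref{prop:transport} therefore yields
\begin{equation}\label{eq:h}
\big|\E\tr P(h-\E h)\big|\le8\alpha\sqrt{\log(1/\alpha)/(tL)} .
\end{equation}

\emph{Step 2: $h$ is close to $f$.} Since $\E[Z\mid\eps]=(1-t)\eps$, \eqref{eq:tangent} gives $h\succeq f-t\sqrt n\,I$ on $\{-1,1\}^n$.

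For the other direction, round each $Z_i$ independently to a sign $\eta_i$ with conditional mean $Z_i$. Convexity gives $h(\eps)\preceq\E[f(\eta)\mid\eps]$. The vector $\eta$ is uniform, so $\E h\preceq\E f$. The signs $\xi_i=\eps_i\eta_i$ are i.i.d.\ with mean $1-t$, and are independent of $\eta$. By \eqref{eq:tangent},
\[
f(\eta)-f(\eps)\preceq\sum_i(1-\xi_i)\eta_i\partial_if(\eta)\preceq t\sqrt n\,I+\Xi,\qquad\Xi\triangleq\sum_i(1-t-\xi_i)\eta_i\partial_if(\eta).
\]
Combining these bounds, we obtain
\begin{equation}\label{eq:twosided}
f-\E f\preceq h-\E h+t\sqrt n\,I,\qquad\E f-f\preceq\E h-h+2t\sqrt n\,I+\E[\Xi\mid\eps].
\end{equation}
Conditioning on $\eta$, \eqref{eq:Hoeff} gives $\E\tr e^{\theta\Xi}\le e^{\theta^2/2}$. The functional $\varphi\mapsto\alpha^{-1}\E\tr P\varphi(\Xi)$ is a probability measure on $\R$. Jensen's inequality for it gives $\exp(\theta\alpha^{-1}\E\tr P\Xi)\le\alpha^{-1}e^{\theta^2/2}$. Optimising over $\theta>0$, we get
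\[
\E\tr P\Xi\le\alpha\sqrt{2\log(1/\alpha)} .
\]
As $tL\le1/e$, this estimate, \eqref{eq:h} and \eqref{eq:twosided} prove the bound $\omega(\alpha)$ for signs.

\emph{Step 3: general inputs.} Let $X'$ be an independent copy of $X$, with both independent of $\eps$. Put $x(z)_i=\frac12(X_i+X_i')+\frac12z_i(X_i-X_i')$. The pair $(x(\eps),x(-\eps))$ has the law of $(X,X')$. For fixed $X$ and $X'$, the function $\tilde f(z)=f(x(z))$ is admissible. With $\widetilde P(\eps)=P(x(\eps))$,
\[
\E\tr P(X)\big(f(X)-f(X')\big)=\E\,\E_\eps\tr\big(\widetilde P(\eps)-\widetilde P(-\eps)\big)\big(\tilde f(\eps)-\E_\eps\tilde f\big).
\]
By the case of signs, the modulus of the right side is at most $2\,\E\,\omega(\E_\eps\tr\widetilde P)$. The function $\alpha\sqrt{\log(1/\alpha)}$ is the geometric mean of two nonnegative concave functions, so $\omega$ is concave. Jensen's inequality gives \eqref{eq:proj}.
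\end{proof}

\subsection{Extremal Functions}
Matching \eqref{eq:proj} requires an example with far fewer variables than that of Proposition~\ref{prop:lower}. We achieve this by letting all blocks of variables share one cut-off.

\begin{prop}[Examples on Random Signs]\label{prop:example}
There is a universal $c_0\in(0,\frac12]$ with the following property. For all integers $q\ge4$ and $k\ge1$, there is an admissible $f$ with $n=kq^3$ and $d=(q^2+1)^k$ such that
\[
\E\|f(\eps)-\E f\|\ge c_0\sqrt{kq},\qquad\PP\big\{\|f(\eps)-\E f\|\ge c_0\sqrt{kq}\big\}\ge2^{-k}.
\]
\end{prop}

\begin{proof}
First let $k=1$. Divide the $q^3$ variables into $q^2$ blocks of size $q$, and let $j(i)$ be the block containing $i$. Put $\psi(x)=(3x-x^3)/2$, so that $\psi'(x)=\frac32(1-x^2)$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. On the cube, define
\[
v_j=\frac1q\sum_{j(i)=j}\psi(x_i),\qquad S=\sum_i(1-x_i^2)^2+q|v|^2,\qquad g=\chi(S/q^2),
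\]
\[
V=\sum_jv_jE_j,\qquad K=gV,\qquad B_i=q^{-3/2}I+q^{-1/2}e_{j(i)}e_{j(i)}^* .
\]
Then $\sum_iB_i^2\preceq4I$, and \eqref{eq:2by2} gives $\pm q^{-1}E_{j(i)}\preceq B_i$.

Write $\partial_u$ for the derivative in a direction $u$. We have $|v_j|\le1$, $|\partial_uv|\le\frac32q^{-1/2}|u|$ and $|\langle v,\partial_u^2v\rangle|\le3|u|^2/q$. Hence $|\partial_uS|\le7\sqrt S\,|u|$ and $|\partial_u^2S|\le C|u|^2$. The function $K$ and its derivatives vanish outside $\{S\le3q^2\}$. On that set,
\[
\|V\|\le\sqrt{3q},\qquad|\partial_ug|\le\frac{C|u|}q,\qquad|\partial_u^2g|\le\frac{C|u|^2}{q^2},\qquad\sum_i\psi'(x_i)^2\le Cq^2 .
\]
From $\partial_iK=q^{-1}g\,\psi'(x_i)E_{j(i)}+(\partial_ig)V$, we conclude that $\Gamma(K)\preceq CI$. Next,
\[
\partial_u^2K=\frac gq\sum_i\psi''(x_i)u_i^2E_{j(i)}+2(\partial_ug)\,\partial_uV+(\partial_u^2g)V .
\]
The last two terms have norm at most $Cq^{-3/2}|u|^2$. Thus $\pm\partial_u^2K\preceq C_2\sum_iu_i^2B_i$ for a universal $C_2$. It follows that
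\[
f_0=K+C_2\sum_ix_i^2B_i
\]
is convex and satisfies $\Gamma(f_0)\preceq CI$.

On $\{-1,1\}^n$ the quadratic term is constant and $K$ is odd. So $f_0(\eps)-\E f_0=K(\eps)$, whose largest eigenvalue is $g|v|\ge0$. The variable $|v(\eps)|^2$ has mean $q$ and variance at most $2$. By Chebyshev's inequality it lies in $[q/2,3q/2]$ with probability at least $1-8/q^2\ge\frac12$. On this event $g=1$, and the largest eigenvalue is at least $\sqrt{q/2}$.

For general $k$, take $k$ disjoint groups $x^1,\dots,x^k$ of variables and set
\[
f=\frac1{\sqrt k}\sum_{l=1}^kI\otimes\dots\otimes f_0(x^l)\otimes\dots\otimes I,
\]
with $f_0(x^l)$ in the $l$-th factor. This function is convex and $\Gamma(f)\preceq CI$. The largest eigenvalue of $f(\eps)-\E f$ is $k^{-1/2}$ times a sum of $k$ independent copies of $g|v|$. Dividing $f$ by a universal constant gives both claims.
\end{proof}

\begin{remark}
The second part of \cite[Theorem 2]{CH19} concerns separately convex decreasing functions. For scalar inputs in $[0,1]$, it asserts that the ordered eigenvalues of $\Var f$ are bounded by those of $\E\Gamma(f)$. This fails, even up to a constant. In the example above $|\partial_iS|\le C$, so $\pm\partial_if_0\preceq C_3B_i$ for a universal $C_3$. Then $f=f_0-C_3\sum_ix_iB_i$ is convex and decreasing, and $\Gamma(f)\preceq CI$. The added term is diagonal, so $e_0^*(\Var f)e_0\ge\E g^2|v|^2\ge q/4$. Rescaling to $[0,1]^n$ changes only constants. The gap in the proof given there is that comparison of ordered eigenvalues is not preserved under sums. We do not use that assertion. \hfill$\diamondsuit$
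\end{remark}

\subsection{Sharp Tail and Norm Bounds}
Let $T_n(r)$ be the supremum of $\tau_f(r)$ over all $d$, all admissible $f$ in $n$ variables, and all independent inputs in $[-1,1]$.

\begin{theo}[Sharp Tail for $n$ Variables]\label{theo:tail}
Put $\Psi_n(r)=r^3n^{-1/2}\log(8\sqrt n/r)$. There are universal constants $c,C>0$ such that:
\begin{enumerate}
\item[(a)] $T_n(r)\le2e^{-c\Psi_n(r)}$ for $0<r\le2\sqrt n$;
\item[(b)] $T_n(r)\ge e^{-C\Psi_n(r)}$ for $n^{1/6}\le r\le c\sqrt n$;
\item[(c)] $T_n(r)\asymp r^{-4}$ for $1\le r\le cn^{1/6}$.
\end{enumerate}
The lower bounds are attained with uniform random signs.
\end{theo}

\begin{proof}
For (a), apply \eqref{eq:proj} with $t=r/(8\sqrt n)$ to each of the projections $\mathbf 1\{\pm(f-\E f)\ge r\}$. If $\alpha>0$, it gives $r/2\le18\sqrt{\log(1/\alpha)/(tL)}$. This is $\log(1/\alpha)\ge c\Psi_n(r)$.

For (b), put $s=r/c_0$, $q=\lfloor\sqrt n/(2s)\rfloor$ and $k=\lceil s^2/q\rceil$. If $n^{1/6}\le r\le c_0\sqrt n/8$, then $4\le q\le s^2$. Hence $k\le2s^2/q\le8s^3/\sqrt n$ and $kq^3\le2s^2q^2\le n$. Since $c_0\sqrt{kq}\ge r$, Proposition~\ref{prop:example}, with unused variables added, gives
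\[
T_n(r)\ge\big(2(q^2+1)\big)^{-k}\ge q^{-3k}\ge e^{-C\Psi_n(r)} .
\]

For (c), the upper bound is Proposition~\ref{prop:upper}(a). The lower bound is Proposition~\ref{prop:example} with $k=1$ and $q=\lceil(r/c_0)^2\rceil$.
\end{proof}

In the range of (b) we have $\Psi_n(r)\ge\log(8\sqrt n/r)$. So the factor $2$ in (a) can be absorbed by shrinking the constant that defines this range, and then $-\log T_n(r)\asymp\Psi_n(r)$.

\begin{theo}[Sharp Deviation in Operator Norm]\label{theo:norm}
Let $\Delta(n,d)$ be the supremum of $\E\|f(X)-\E f(X)\|$ over admissible $f:[-1,1]^n\to\Msa$ and independent inputs in $[-1,1]$. For $2\le d\le e^n$,
\[
\Delta(n,d)\asymp\min\Big\{d^{1/4},\ n^{1/6}\Big(\frac{\log d}{\log(en/\log d)}\Big)^{1/3}\Big\}.
\]
Also, $\Delta(n,1)\asymp1$, and $\Delta(n,d)\asymp\sqrt n$ for $d>e^n$.
\end{theo}

\begin{proof}
Put $Y=f(X)-\E f(X)$. Proposition~\ref{prop:upper}(a) gives $\PP\{\|Y\|\ge r\}\le Cdr^{-4}$, and hence $\Delta(n,d)\le Cd^{1/4}$. The function $x_1I$ gives $\Delta(n,d)\ge1$. This settles $d=1$. Adding unused variables or zero blocks shows that $\Delta$ is nondecreasing in both arguments.

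Let $2\le d\le e^n$, and put $b=\log(en/\log d)\ge1$ and $\kappa=(\log d)/b\le n$. Let $P$ project onto one top eigenvector of $Y$ when $\lambda_{\max}(Y)>0$, and let $P=0$ otherwise. Then $\E\tr P\le1/d$. Since $\omega$ increases on $[0,\frac12]$, Proposition~\ref{prop:proj} gives $\E\lambda_{\max}(Y)_+\le2d\,\omega(1/d)$. The same bound holds for $-Y$. Take $t=\frac12(\kappa/n)^{1/3}$, so that $\log(1/t)\ge b/3$. This yields $\E\|Y\|\le Cn^{1/6}\kappa^{1/3}$.

For the lower bound, suppose first that $\kappa\le64$. The claimed order is then at most $4\min\{d^{1/4},n^{1/6}\}$. Take $q=\lfloor\min\{\sqrt{d-1},n^{1/3}\}\rfloor$. If $q\ge4$, use Proposition~\ref{prop:example} with $k=1$. If $q<4$, use $\Delta\ge1$.

If $\kappa>64$, take $k=\lfloor\kappa/64\rfloor$ and $q=\lfloor(n/k)^{1/3}\rfloor\ge4$. The example fits in dimension $d$, because
\[
k\log(q^2+1)\le k\log\frac nk\le\frac\kappa{64}\log\frac{128n}\kappa\le\frac{6\kappa b}{64}\le\log d .
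\]
It gives $\Delta(n,d)\ge c_0\sqrt{kq}\ge cn^{1/6}\kappa^{1/3}$.

Finally, for $d>e^n$ we have $c\sqrt n\le\Delta(n,\lfloor e^n\rfloor)\le\Delta(n,d)\le2\sqrt n$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For real-valued functions, convexity makes the bounded input law irrelevant. For matrix-valued functions, it allows the law to be replaced by its $M$-bin histogram, at a cost of order $(rM)^{-4}$ in the tail. This cost is attained, and it determines which power tails hold uniformly in $n$ and $d$. With $n$ fixed, power tails persist up to the scale $n^{1/6}$. Beyond that scale the exponent $r^3n^{-1/2}\log(\sqrt n/r)$ replaces the exponent $r^2$ of \eqref{eq:Tal}.

Two questions remain open here. Proposition~\ref{prop:lower} shows that a Gaussian bound on $T_\mu$ requires $R_\mu(M)=O(\log M)$. We do not know whether this condition is sufficient, and have proved only that it gives decay faster than every power. We also do not know whether Theorem~\ref{theo:tail}(a) holds for separately convex functions.

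\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{lemm}\label{lemm:sandwich}
Let $H,A,A'\in\Msa$ satisfy $H\preceq A$ and $-H\preceq A'$. If $0\preceq W\preceq W_1$ and $W\preceq W_2$, then
\[
\tr HWHW\le\tr A^2W_1^2+\tr A'^2W_2^2 .
\]
If $0\preceq W\preceq I$ and $\lambda>0$, then $\tr WH^2\le\tr\big[(A^2+A'^2)(\lambda^{-1}W+\lambda I)\big]$.
\end{lemm}

\begin{proof}
Put $\widetilde H=W^{1/2}HW^{1/2}\preceq W^{1/2}|A|W^{1/2}$. Weyl's monotonicity theorem, used twice, and Cauchy--Schwarz give
\[
\tr\widetilde H_+^2\le\tr|A|W|A|W=\big\||A|^{1/2}W|A|^{1/2}\big\|_2^2\le\tr|A|W_1|A|W_1\le\tr A^2W_1^2 .
\]
In the same way $\tr\widetilde H_-^2\le\tr A'^2W_2^2$. Adding the two bounds proves the first claim.

For the second, take all three weights equal to $W+\lambda I$. The left side is then at least $2\lambda\tr WH^2$, and $(W+\lambda I)^2\preceq2(W+\lambda^2I)$.
\end{proof}

The next lemma is a form of the entropy decay studied in \cite{CHT17}.

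\begin{lemm}\label{lemm:decay}
Let $\rho$ be a positive definite function on $\{-1,1\}^n$. Put $\rho_s=\exp(-s\sum_jD_j)\rho$ and $\cI(s)=\sum_j\E\tr(D_j\rho_s)(D_j\log\rho_s)$. Then $\int_0^\infty e^{s/2}\cI(s)\,ds\le2\Ent(\rho)$.
\end{lemm}

\begin{proof}
For $U,V\succ0$, operator concavity gives $\log\frac{U+V}2\succeq\frac12(\log U+\log V)$. So the entropy of a uniform choice between $U$ and $V$ is at most $\frac14\tr(U-V)(\log U-\log V)$. By \eqref{eq:CT},
\[
\Ent(\rho_s)\le\cI(s)=-\frac{d}{ds}\Ent(\rho_s).
\]
Hence $\Ent(\rho_s)\le e^{-s}\Ent(\rho)$. Integrating by parts, the integral in the statement equals $\Ent(\rho)+\frac12\int_0^\infty e^{s/2}\Ent(\rho_s)\,ds$, which is at most $2\Ent(\rho)$.
\end{proof}

\begin{lemm}\label{lemm:dc}
Suppose that $r\ge4$ and $R_\mu(M)>r^2$. There are an integer $N$ and smooth convex $CM$-Lipschitz functions $F_1,F_2:\R^N\to\R$ such that $F=F_1-F_2$ is $(C/r)$-Lipschitz and, for $X\sim\mu^{\otimes N}$,
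\[
\PP\{|F(X)-z|\ge1/8\}\ge3/4\qquad\text{for every }z\in\R .
\]
\end{lemm}

\begin{proof}
\emph{One variable.} Choose a Lipschitz $\varphi$ with $\Var_{\mu_M}\varphi=1$ and $\int\varphi'^2d\mu_M\le r^{-2}$. Replacing $\varphi$ by $\int_{-1}^x|\varphi'|$ preserves the energy and does not decrease the variance. So, after rescaling, we may assume that $\varphi$ is nondecreasing. Its increments $\delta_k$ over the bins satisfy
\[
\sum_k\mu(J_k)\,\delta_k^2\le w^2r^{-2}\le\tfrac14 .
\]
Couple $X_1\sim\mu$ with a uniform point $\widetilde X$ of its bin. If a nondecreasing function $\psi$ agrees with $\varphi$ at the endpoints of the bins, then $|\psi(X_1)-\varphi(\widetilde X)|\le\delta_k$ on $J_k$. The standard deviation of $\psi(X_1)$ therefore lies in $[\frac12,\frac32]$.

We use two such functions, both extended by constants outside $[-1,1]$. Let $\ell$ be linear on each bin. Let $\psi$ be, on each bin, a rescaled copy of one fixed smooth nondecreasing step that is constant near both ends. Then $\E\psi'(X_1)^2\le Cr^{-2}$, and $|\psi''|\le C_4M\ell'$ almost everywhere for a universal $C_4$. Subtract a constant so that $\E\psi(X_1)=0$. Let $a$ be a primitive of $C_4M(\ell-\E\ell(X_1))$. Then $a\pm\psi$ are convex and $\E a'(X_1)^2\le CM^2$.

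Choose a smooth function $u\ge r^2\psi'^2+M^{-2}a'^2$, with compactly supported derivative, such that $\E u(X_1)\le C_5$ for a universal $C_5$. It can be obtained by mollifying the right side and adding $1$.

\emph{Many variables.} Define
\[
h=N^{-1/2}\sum_i\psi(x_i),\qquad h_\pm=N^{-1/2}\sum_i(a\pm\psi)(x_i),\qquad\Omega=\Big\{N^{-1}\sum_iu(x_i)<3C_5\Big\}.
\]
The set $\Omega$ is open and nonempty. On it, $|\nabla h|\le C/r$ and $|\nabla h_\pm|\le CM$. Let $\tilde h_\pm$ be the supremum of the tangent planes of $h_\pm$ at points of $\Omega$. These functions are convex and $CM$-Lipschitz, and $\tilde h=\frac12(\tilde h_+-\tilde h_-)$ equals $h$ on $\Omega$.

Let $\mathcal D(K)$ be the class of differences of two convex $K$-Lipschitz functions. Under sums, the constants $K$ add. The identity $|g_1-g_2|=2\max\{g_1,g_2\}-(g_1+g_2)$ shows that taking absolute values maps $\mathcal D(K)$ into $\mathcal D(2K)$; compare \cite{Har59}.

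The function $u$ is a difference of two convex Lipschitz functions. So there is $\delta>0$, independent of $N$, for which
\[
G_0=\delta\sqrt N\Big(3C_5-N^{-1}\sum_iu(x_i)\Big)
\]
belongs to $\mathcal D(1/r)$. Put $G=\frac12(G_0+|G_0|)$, which is positive exactly on $\Omega$, and put
\[
F=\tfrac12\big(|\tilde h+G|-|\tilde h-G|\big)\in\mathcal D(CM).
\]
Outside $\Omega$ we have $F=0$. On $\Omega$, the function $F$ is $h$ clipped to $[-G,G]$. Hence $|\nabla F|\le C/r$ almost everywhere. Since $F$ is Lipschitz, it is $(C/r)$-Lipschitz.

As $N\to\infty$, the law of large numbers gives $G(X)\to\infty$ in probability. The central limit theorem shows that $h(X)$ converges in law to a Gaussian with standard deviation at least $\frac12$. So $F(X)$ has the same limit. Convolve the two convex parts of $F$ with a smooth probability density supported in the ball of radius $1/N$. This makes them smooth, and preserves convexity, all the Lipschitz bounds and the limit law.

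The limit law gives mass at most $1/5$ to every interval of length $1/4$, and the distribution functions converge uniformly. Any sufficiently large $N$ therefore has the stated properties.
\end{proof}

\end{document}
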